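# Approximate source conditions for Calderón's problem in dimension n ≥ 3—sharp rates below the benchmark

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the recovery of a log-conductivity in $H_0^m(D)$ from the Dirichlet-to-Neumann map of the unit ball in $\mathbb R^n$. Here $n\ge3$, $m>n/2+2$ is an integer, $D$ is compactly contained in the ball, and the noise level $\delta$ is measured in the Hilbert–Schmidt norm. Let $d(R)$ be the distance function of the solution for the benchmark source condition. Without any nonlinearity or smallness assumption, we show that Tikhonov regularization has error at most $3(d(R)+(1+R)\sqrt\delta)$ for small $\delta$ and all radii $R\le c\log^{2m}(1/\delta)$. If $D$ is rotation invariant and the worst case includes the reference element of the penalty, then no reconstruction method can exploit radii of larger order. For a thin solid torus $D$ this remains true with the reference element fixed at zero. In both situations, Hölder source conditions of order $0<\mu<1$ give the exact worst case order $(\log(1/\delta))^{-2m\mu/(1-\mu)}$, instead of the order $\delta^{\mu/(1+\mu)}$ of linear theory. Logarithmic source conditions give only doubly logarithmic rates. For every $D$, the exponent $2m\mu/(1-\mu)$ cannot be improved for Tikhonov regularization even at a fixed solution and with the best regularization parameter.

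## 1. Introduction

The method of approximate source conditions [10] measures the smoothness of a solution by its distance $d(R)$ from the image of a ball of radius $R$ under the adjoint of the linearized forward operator. Convergence rates are obtained by letting $R$ grow as the noise level decreases. Hein and Hofmann [9] carried this method over to nonlinear operators whose degree of nonlinearity $(c_1,c_2)$, a notion going back to [11], satisfies $c_1>0$. They also identified its limitation. If only a quadratic bound for the Taylor remainder is available, then the smallness condition of Engl, Kunisch and Neubauer [7] keeps $R$ bounded, and the argument gives no rate below the benchmark source condition. Subsequent extensions such as [4, 14] weaken the structural conditions, but still assume one.

This raises the question of whether the limitation lies in the proofs or in the inverse problems to which the theory is meant to apply. We answer it for Calderón's problem [5] of electrical impedance tomography, in the Sobolev setting described below.

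For this problem, rates under the benchmark source condition with a smallness assumption are given in [15]. The tangential cone condition has been verified for finite-dimensional and other restricted classes of conductivities [17, 18]. Variational source conditions yield logarithmic rates under additional Sobolev smoothness of the solution [13, 24], and Kaltenbacher [16] combines them with range invariance for an extended problem. These results do not say what follows from a low order source condition formed with the derivative itself. This includes the logarithmic conditions designed for exponentially ill-posed problems [12]. We are not aware of earlier upper or lower bounds for Calderón's problem under such conditions alone.

We write the problem as

$$F(u)=v, \tag{1.1}$$

where $e^u$ is the conductivity and $u\in U=H_0^m(D)$. The data satisfy

$$\|v^\delta-F(u^\dagger)\|_V\le\delta . \tag{1.2}$$

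For a reference element $u^*\in U$, the regularized solutions $u_\alpha^\delta$ are the minimizers over $U$ of

$$T_\alpha(u):=\|F(u)-v^\delta\|_V^2+\alpha\|u-u^*\|_U^2 . \tag{1.3}$$

Throughout, $L:=\log(1/\delta)$. Our main result is that the fixed bound on the radius has to be replaced by

$$R\le cL^{2m},$$

and that this bound is of the right order. The table lists the consequences. The upper bounds hold under assumption 2.1 and are attained with $\alpha=\delta$. The matching lower bounds hold for all reconstruction methods in two situations: for rotation invariant $D$ in the worst case over $\|u^*\|_U\le1$, and for a thin solid torus $D$ with $u^*=0$.

| Source condition | Linear theory | Calderón's problem |
|---|---|---|
| benchmark, $\mu=1$ | $\mathcal O(\delta^{1/2})$ | $\mathcal O(\delta^{1/2})$ |
| Hölder, $0<\mu<1$ | $\mathcal O(\delta^{\mu/(1+\mu)})$ | $\asymp L^{-2m\mu/(1-\mu)}$ |
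| logarithmic, $\nu>0$ | $\mathcal O(L^{-\nu})$ | $\asymp(\log L)^{-\nu}$ |

The loss is not merely a lack of uniformity. For every $D$ and every $\mu<1$ we construct a single solution which satisfies the Hölder source condition, but for which Tikhonov regularization converges only logarithmically under every parameter choice.

The cause is that products of gradients of harmonic functions are linearly dependent, so that $F'(0)^*w=0$ for some $w\ne0$. If $u$ oscillates with frequency $K$, then $F'(u)^*w$ oscillates in the same way and has size about $K^{-2m}\|u\|_U$. Such a $u$ can therefore satisfy its own source condition with a radius of order $K^{2m}$, although the phase of the oscillation has an exponentially small effect on the data.

Several tools come from earlier work. The upper bound uses the complex geometrical optics solutions of [22] in the periodic form of [8]. The splitting into low and high frequencies follows [3, 13]. High angular frequencies were used to prove exponential instability by Mandache [20], and the high frequency limits of our second order term are of the kind studied by Tartar [23] in small amplitude homogenization.

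Section 2 fixes the setting and determines a degree of nonlinearity of $F$. Section 3 proves the error estimate. Section 4 contains the lower bound for all methods, followed by the logarithmic and Hölder examples. Section 5 treats a fixed solution, and section 6 lists the remaining questions.

## 2. General assumptions and the nonlinearity of the forward operator

**Assumption 2.1.**

*(1) $B$ is the open unit ball in $\mathbb R^n$, $n\ge3$, and $D$ is a non-empty open set with $\overline D\subset B_0:=\{|x|<r_0\}$ for some $r_0<1$.*

*(2) $m>n/2+2$ is an integer. $U$ is the real space $H_0^m(D)$, with functions extended by zero and with norm $\|u\|_U=\|(1-\Delta)^{m/2}u\|_{L^2(\mathbb R^n)}$.*

*(3) $V$ is the Hilbert space of Hilbert–Schmidt operators on the real space $L^2(\partial B)$. We identify operators with bilinear forms.*

This assumption is in force throughout. We write $\|\cdot\|_0$ for the $L^2$ norm. The letters $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $n,m,D$ and on a bound $E$ for the norms of the log-conductivities involved.

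For $f\in H^{1/2}(\partial B)$, let $y_f^u\in H^1(B)$ solve $\operatorname{div}(e^u\nabla y)=0$ with trace $f$, and put $y_f:=y_f^0$. The forward operator is

$$F(u):=\Lambda_u-\Lambda_0,\qquad \Lambda_u(f,g):=\int_Be^u\,\nabla y_f^u\cdot\nabla y_g^u\,dx .$$

For the use of Hilbert–Schmidt norms in this problem see [1, 24].

Set $[f]:=\|\nabla y_f\|_{L^2(B_0)}$. A normalized spherical harmonic $Y$ of degree $l$ satisfies

$$[Y]^2=l\,r_0^{2l+n-2}. \tag{2.1}$$

Hence $[f]\le C\|f\|_{L^2(\partial B)}$. Moreover, a bilinear form bounded by $s[f][g]$ belongs to $V$ and has norm at most $Cs$.

**Lemma 2.2.** *The operator $F:U\to V$ is Fréchet differentiable, with*

$$(F'(u)h)(f,g)=\int_Dhe^u\,\nabla y_f^u\cdot\nabla y_g^u\,dx .$$

*For $\|u\|_U,\|\tilde u\|_U\le E$ and $h\in U$ we have*

$$\|F(\tilde u)-F(u)\|_V\le C\|\tilde u-u\|_0, \tag{2.2}$$

$$\|(F'(\tilde u)-F'(u))h\|_V\le C\|\tilde u-u\|_0\|h\|_0, \tag{2.3}$$

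$$\|F(\tilde u)-F(u)-F'(u)(\tilde u-u)\|_V\le C\|\tilde u-u\|_0^2 . \tag{2.4}$$

**Proof.** The functions $u$ and $\tilde u$ are bounded in $C^2$. Testing the two equations with the difference of their solutions gives

$$\|\nabla(y_f^{\tilde u}-y_f^u)\|_0\le C\|(\tilde u-u)\nabla y_f^u\|_0 . \tag{2.5}$$

Comparison with $y_f$ thus shows $\|\nabla y_f^u\|_{L^2(B_0)}\le C[f]$. Interior regularity then yields

$$\|\nabla y_f^u\|_{L^\infty(D)}\le C[f]. \tag{2.6}$$

Alessandrini's identity [3] reads

$$(F(\tilde u)-F(u))(f,g)=\int(e^{\tilde u}-e^u)\,\nabla y_f^{\tilde u}\cdot\nabla y_g^u\,dx , \tag{2.7}$$

and (2.2) follows from it. Replacing $y_f^{\tilde u}$ by $y_f^u$ and $e^{\tilde u}-e^u$ by $(\tilde u-u)e^u$ changes the integral by at most $C\|\tilde u-u\|_0^2[f][g]$. This proves (2.4) and the formula for the derivative. Finally, (2.5) and (2.6) give

$$\big|((F'(\tilde u)-F'(u))h)(f,g)\big|\le C\|h\|_0\Big([g]\,\|(\tilde u-u)\nabla y_f^u\|_0+[f]\,\|(\tilde u-u)\nabla y_g^u\|_0\Big), \tag{2.8}$$

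which implies (2.3). □

**Remark 2.3.** By (2.2) and Rellich's theorem, $F$ maps weakly convergent sequences to norm convergent ones. So (1.3) has minimizers. By (2.4), $F$ is nonlinear of degree $(0,1)$ in the sense of [9, definition 2.5]. This is the case excluded from the low order theorems of that paper.

Given $u^\dagger$ and $u^*$, put $\xi:=u^\dagger-u^*$ and $A:=F'(u^\dagger)$. The benchmark source condition is $\xi=A^*w$, and the distance function is

$$d(R)=d_{u^\dagger,u^*}(R):=\min_{\|w\|_V\le R}\|\xi-A^*w\|_U .$$

We omit the factor 2 that appears in the subgradient used in [9]. We write $|A|:=(A^*A)^{1/2}$.

**Definition 2.4.** *A profile is a non-increasing function $\varphi:[0,\infty)\to(0,1]$. Its source set is*

$$\mathcal M_\varphi(u^*):=\{u\in U:\ d_{u,u^*}(R)\le\varphi(R)\text{ for all }R\ge0\}.$$

*Let $\psi$ be continuous and non-decreasing on $[0,\infty)$, with $\psi(0)=0$ and with $\psi(t)/t$ positive and non-increasing. Its source set is*

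$$\mathcal S_\psi(u^*):=\{u\in U:\ \|u-u^*\|_U\le1,\ \ u-u^*=\psi(|F'(u)|)z\text{ for some }\|z\|_U\le1\}.$$

*The best possible worst case error on a set $\mathcal M\subset U$ is*

$$\operatorname{err}(\delta,\mathcal M):=\inf_{\mathcal R:V\to U}\ \sup\{\|\mathcal R(v^\delta)-u\|_U:\ u\in\mathcal M,\ \|v^\delta-F(u)\|_V\le\delta\}.$$

The infimum extends over all maps. In particular, the method may use $\delta$, $u^*$ and the source condition. The two kinds of source sets are related by a standard spectral argument (cf. [6]).

**Lemma 2.5.** *Let $\psi$ be as in definition 2.4 and let $t>0$.*

*(a) If $\xi=\psi(|A|)z$ with $\|z\|_U\le1$, then $d(\psi(t)/t)\le\psi(t)$.*

*(b) If $\xi=A^*w$, then $\xi=\psi(|A|)z$ for some $z$ with $\|z\|_U\le(\|\xi\|_U+t\|w\|_V)/\psi(t)$.*

**Proof.** By the polar decomposition, $A^*$ and $|A|$ map centred balls of equal radius onto the same set. Split $\xi$ by the spectral projections of $|A|$ for $[0,t)$ and $[t,\infty)$.

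In (a), the first part has norm at most $\psi(t)$. The second is $|A|z'$ with $\|z'\|_U\le\psi(t)/t$.

In (b), $\xi$ is orthogonal to the null space of $A$. Use $\lambda/\psi(\lambda)\le t/\psi(t)$ on the first part and $1/\psi(\lambda)\le1/\psi(t)$ on the second. □

## 3. Error estimates for approximate source conditions

We need a stability estimate related to that of Novikov [21]. For our purpose its first term must be proportional to $\|u_1-u_2\|_U$, rather than to an a priori bound. As in [2], we regard products of special solutions as a perturbation of the Fourier basis. See also [19] for recent estimates of low Fourier modes.

**Lemma 3.1.** *For $\|u_1\|_U,\|u_2\|_U\le E$ and all $N\ge1$,*

$$\|u_1-u_2\|_0\le CN^{-m}\|u_1-u_2\|_U+Ce^{CN}\|F(u_1)-F(u_2)\|_V . \tag{3.1}$$

**Proof.** Put $s:=m-2$, so that $s>n/2$ and $s\ge2$. We regard functions with compact support in $B$ as periodic on $[-\pi,\pi]^n$. Let $\ell_t^2$ be the space of Fourier coefficients with weight $\langle k\rangle^t$, where $\langle k\rangle=(1+|k|^2)^{1/2}$. The Sobolev multiplication theorem gives

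$$\|\mathsf a*\mathsf b\|_{\ell_t^2}\le C\|\mathsf a\|_{\ell_s^2}\|\mathsf b\|_{\ell_t^2},\qquad |t|\le s. \tag{3.2}$$

The potentials $q_j:=\frac12\Delta u_j+\frac14|\nabla u_j|^2$ are bounded in $H^s$ and supported in $\overline D$. Put $q:=q_1-q_2$. If $\Psi_j\in H^2(B)$ solves $(-\Delta+q_j)\Psi_j=0$, then $e^{-u_j/2}\Psi_j$ solves the conductivity equation. Green's formula therefore gives

$$\int q\,\Psi_1\Psi_2\,dx=(F(u_1)-F(u_2))(\Psi_1|_{\partial B},\Psi_2|_{\partial B}), \tag{3.3}$$

where the form is extended complex bilinearly.

Fix $k\in\mathbb Z^n$. Let $a:=(k_2,-k_1,0,\dots,0)/\gcd(k_1,k_2)$, or $a:=e_1$ if $k_1=k_2=0$. Then $a\perp k$, $|a|\le\langle k\rangle$, and $a_\iota$ is odd for some $\iota\in\{1,2\}$. For a parameter $T\ge1$, choose a real vector $b\perp a,k$ with $|b|^2=T^2\langle k\rangle^2-|k|^2/4$. This is possible because $n\ge3$. The vectors

$$\zeta_{1,2}:=-\frac k2\pm\Big(b+iT\langle k\rangle\frac a{|a|}\Big)$$

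satisfy $\zeta_j\cdot\zeta_j=0$. For $p\in\mathbb Z^n+e_\iota/2$ we have $|a\cdot p|\ge1/2$. Taking imaginary parts, we obtain

$$\big||p|^2+2\zeta_j\cdot p\big|\ge T .$$

The ansatz $\Psi_j=e^{i\zeta_j\cdot x}(1+e^{ix_\iota/2}\rho_j)$ with periodic $\rho_j$ thus leads to

$$\rho_j=-G_j\big(q_je^{-ix_\iota/2}+q_j\rho_j\big),$$

where the Fourier multiplier $G_j$ has modulus at most $1/T$.

Let $\mathsf q$ be the sum, over $j,\iota\in\{1,2\}$, of the moduli of the Fourier coefficient sequences of $q_j$ and $q_je^{-ix_\iota/2}$. It is bounded in $\ell_s^2$ and independent of $k$. For large $T$ the Neumann series converges in $H^s$, and

$$|\hat\rho_j|\le\sum_{l\ge1}T^{-l}\,\mathsf q^{*l}.$$

Choose $\chi\in C_c^\infty(B)$ with $\chi=1$ on $\overline D$. The two functions $\chi e^{ix_\iota/2}$ are smooth and periodic. Hence, by (3.2),

$$\Psi_1\Psi_2=e^{-ik\cdot x}(1+\eta_k)\quad\text{on }\overline D,\qquad |\hat\eta_k|\le\mathsf e,\qquad\|\mathsf e\|_{\ell_s^2}\le C/T,$$

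with periodic functions $\eta_k$ and a sequence $\mathsf e$ that is independent of $k$. Also $|\Psi_j|\le Ce^{T\langle k\rangle}$ on $\partial B$. So (3.3) implies

$$|\hat q(k)|\le Ce^{2T\langle k\rangle}\|F(u_1)-F(u_2)\|_V+(\mathsf e*|\hat q|)(k).$$

Fix $T$ so large that convolution with $\mathsf e$ has norm at most $1/2$ on $\ell_{-2}^2$. We use the last estimate for $\langle k\rangle\le N$ and the $\ell^2_s$ norm for $\langle k\rangle>N$. Absorbing the convolution term gives

$$\|\hat q\|_{\ell_{-2}^2}\le Ce^{3TN}\|F(u_1)-F(u_2)\|_V+2N^{-m}\|\hat q\|_{\ell_s^2}.$$

Now put $h:=u_1-u_2$ and $\gamma:=e^{(u_1+u_2)/2}$. Then $2\gamma q=\operatorname{div}(\gamma\nabla h)$, and hence $\|\hat q\|_{\ell_s^2}\le C\|h\|_U$. Let $z\in H_0^1(B)\cap H^2(B)$ solve $\operatorname{div}(\gamma\nabla z)=h$. Since $\|z\|_{H^2(B)}\le C\|h\|_0$, we have

$$\|h\|_0^2=2\int\chi z\gamma q\,dx\le C\|h\|_0\|\hat q\|_{\ell_{-2}^2}.$$

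This proves (3.1). □

**Theorem 3.2.** *For every $E>0$ there are $c,\delta_0>0$ with the following property. Let $\|u^\dagger\|_U,\|u^*\|_U\le E$, let (1.2) hold with $0<\delta\le\delta_0$, and choose $\alpha=\delta$. Then every minimizer of (1.3) satisfies*

$$\|u_\alpha^\delta-u^\dagger\|_U\le3\big(d(R)+(1+R)\sqrt\delta\,\big)\qquad\text{for all}\quad0\le R\le cL^{2m}. \tag{3.4}$$

**Proof.** Put $h:=u_\alpha^\delta-u^\dagger$ and $\omega:=\|F(u_\alpha^\delta)-F(u^\dagger)\|_V$. For $\delta\le1$, the inequality $T_\alpha(u_\alpha^\delta)\le T_\alpha(u^\dagger)$ gives $\|u_\alpha^\delta\|_U\le3E+1$ and

$$\frac{\omega^2}{2\delta}+\|h\|_U^2\le2\delta+2|\langle\xi,h\rangle_U| . \tag{3.5}$$

As in [9, lemma 3.1], the definition of $d(R)$ and (2.4) yield

$$|\langle\xi,h\rangle_U|\le R\omega+CR\|h\|_0^2+d(R)\|h\|_U .$$

By lemma 3.1 there is a constant $C_1$ such that

$$2|\langle\xi,h\rangle_U|\le2R\omega+2d(R)\|h\|_U+C_1RN^{-2m}\|h\|_U^2+C_1Re^{C_1N}\omega^2 .$$

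Take $N:=L/(2C_1)$ and $R\le N^{2m}/(4C_1)$. The third term is at most $\|h\|_U^2/4$. The fourth is at most $N^{2m}\omega^2/(4\sqrt\delta)$, which is at most $\omega^2/(4\delta)$ for small $\delta$. For the first two terms we use

$$2R\omega\le\frac{\omega^2}{4\delta}+4R^2\delta,\qquad 2d(R)\|h\|_U\le\frac14\|h\|_U^2+4d(R)^2 .$$

Now (3.5) gives $\|h\|_U^2\le4\delta+8R^2\delta+8d(R)^2$, which implies (3.4). □

## 4. Sharp convergence rates on source sets

Let $(r,\theta)$ be polar coordinates in the $(x_1,x_2)$-plane, and let $e_r,e_\theta$ be the corresponding unit vectors. By a *rotation* we mean a rotation in this plane, and we call $\{r=0\}$ the axis. We write $S_tu$ for the function $u$ rotated through the angle $t$. Let $\mathcal C$ be the circle $\{r=1/2,\ x_3=\dots=x_n=0\}$. For $0<\varrho<1/4$ we define the solid torus

$$D_\varrho:=\{x:\operatorname{dist}(x,\mathcal C)<\varrho\}.$$

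**Theorem 4.1.** *Let $D$ be rotation invariant. There are $c,C,\delta_0>0$, depending only on $n,m,D$, such that for every profile $\varphi$ and all $0<\delta\le\delta_0$,*

$$c\,\varphi(CL^{2m})\le\sup_{\|u^*\|_U\le1}\operatorname{err}(\delta,\mathcal M_\varphi(u^*))\le3\varphi(cL^{2m})+\delta^{1/3}. \tag{4.1}$$

*If $D=D_\varrho$ with sufficiently small $\varrho$, then the same bounds hold for $\operatorname{err}(\delta,\mathcal M_\varphi(0))$.*

The lower bound comes from pairs of nearly indistinguishable conductivities, both of which satisfy the benchmark condition exactly.

**Proposition 4.2.** *Let $D$ be rotation invariant. There are $c,C,K_0,\varepsilon_0>0$ such that, for every integer $K\ge K_0$ and every $0<\varepsilon\le\varepsilon_0$, there exist $u_1,u_2,u^*\in U$ of norm at most $\varepsilon$ and $w\in V$ with*

$$u_j-u^*=F'(u_j)^*w\quad(j=1,2),\qquad\|w\|_V\le CK^{2m}, \tag{4.2}$$

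$$\|u_1-u_2\|_U\ge c\varepsilon,\qquad\|F(u_1)-F(u_2)\|_V\le e^{-cK}. \tag{4.3}$$

*If $D=D_\varrho$ with sufficiently small $\varrho$, then one can take $u^*=0$.*

The source element $w$ will be of the following kind.

**Definition 4.3.** *Let $y_j$ be finitely many real harmonic polynomials with traces $f_j$, and let $\lambda_j\in\mathbb R$. Suppose that the matrix field*

$$M:=\sum_j\lambda_j\nabla y_j\otimes\nabla y_j$$

*has identically vanishing trace. Then $w:=-\sum_j\lambda_jf_j\otimes f_j\in V$ is called a null element.*

A null element satisfies $F'(0)^*w=0$. Let $\Gamma$ be the orthogonal projection of $L^2(B)^n$ onto $\nabla H_0^1(B)$. We associate with $w$ the quantities

$$J(u):=\langle w,F(u)\rangle_V,\qquad Q(u,z):=\sum_j\lambda_j\int_B\Gamma(u\nabla y_j)\cdot\Gamma(z\nabla y_j)\,dx,$$

as well as $Q(u):=Q(u,u)$ and $\Sigma:=\sum_j|\lambda_j|\,\|f_j\|_{L^2(\partial B)}^2$. Note that $\|w\|_V\le\Sigma$.

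**Example 4.4** (null elements)**.**

(a) The polynomials $x_1,x_2,x_3$ with coefficients $1,1,-2$ give a rotation invariant null element with $e_\theta\cdot Me_\theta=1$.

(b) Let $\zeta\in\mathbb C^n$ satisfy $\zeta\cdot\zeta=0$. Let $P$ be a complex polynomial in one variable, and let $\tilde P$ be its primitive with $\tilde P(0)=0$. The real and imaginary parts of $\tilde P(\zeta\cdot x)$, with coefficients $1$ and $-1$, give a null element with

$$M=\operatorname{Re}\big(P(\zeta\cdot x)^2\,\zeta\otimes\zeta\big).$$

(c) Put $\zeta_{l,t}:=(\cos t)e_1+(\sin t)e_2+ie_l$ for $3\le l\le n$. We combine the elements from (b) for $P(z)=1$ and $P(z)=z$ and average over $t$. The average is taken in a finite-dimensional space, so it is a rotation invariant null element. Its matrix field is

$$M=\sum_{l=3}^n\frac1{2\pi}\int_0^{2\pi}\operatorname{Re}\Big[\Big(\frac58-4(\zeta_{l,t}\cdot x)^2\Big)\zeta_{l,t}\otimes\zeta_{l,t}\Big]dt .$$

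At $x=e_1/2$ the scalar factor equals $5/8-\cos^2t$. Therefore, on $\mathcal C$ and in the frame $e_r,e_\theta,e_3,\dots,e_n$,

$$M=\operatorname{diag}\Big(-\frac{n-2}{16},\ \frac{3(n-2)}{16},\ -\frac18,\dots,-\frac18\Big). \tag{4.4}$$

The proof of the proposition requires four lemmas. The first identifies $Q$ as the second order term of $J$.

**Lemma 4.5.** *For every null element and all $u,z\in U$ with $\|u\|_U\le1$,*

$$|J'(u)z-2Q(u,z)|\le C\Sigma\|z\|_U\|u\|_0^2,\qquad|J(u)-Q(u)|\le C\Sigma\|u\|_U\|u\|_0^2 .$$

**Proof.** Put $Z_j:=\nabla(y_{f_j}^u-y_j)$. The conductivity equation and (2.5) give

$$Z_j=-\Gamma\big((e^u-1)(\nabla y_j+Z_j)\big),\qquad\|Z_j\|_0\le C[f_j]\|u\|_0 . \tag{4.5}$$

We have

$$J'(u)z=-\sum_j\lambda_j\int ze^u|\nabla y_j+Z_j|^2dx .$$

The terms containing $|\nabla y_j|^2$ cancel, since $M$ is trace free. The terms containing $|Z_j|^2$ or $(e^u-1)\nabla y_j\cdot Z_j$ are bounded by $C\Sigma\|z\|_\infty\|u\|_0^2$. By (4.5), what remains is

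$$-2\sum_j\lambda_j\int z\nabla y_j\cdot Z_j\,dx=2\sum_j\lambda_j\int\Gamma(z\nabla y_j)\cdot(e^u-1)(\nabla y_j+Z_j)\,dx .$$

Moreover,

$$\|(e^u-1)(\nabla y_j+Z_j)-u\nabla y_j\|_{L^1}\le C[f_j]\|u\|_0^2 . \tag{4.6}$$

By elliptic regularity, $\Gamma$ is bounded on $H^m(B)^n$. Together with interior estimates for $y_j$, this gives

$$\|\Gamma(z\nabla y_j)\|_\infty\le C\|\Gamma(z\nabla y_j)\|_{H^m(B)}\le C[f_j]\|z\|_U . \tag{4.7}$$

The first assertion follows. The second follows from $J(u)=\int_0^1J'(tu)u\,dt$. □

The next two lemmas determine the sign of $Q$ on angular oscillations and on rotation invariant functions. For an open set $G\subset\mathbb R^n$, let $\Gamma_G$ be the orthogonal projection onto the $L^2$ closure of $\nabla C_c^\infty(G)$. Thus $\Gamma=\Gamma_B$.

**Lemma 4.6.** *Let $a\in C_c^\infty(\mathbb R^n)$ vanish near the axis, and let $X$ be a smooth vector field. As the integer $K$ tends to infinity,*

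$$\|\Gamma_G(aX\cos K\theta)\|_0^2\to\frac12\int a^2(X\cdot e_\theta)^2dx,$$

*uniformly over all open sets $G\supset\operatorname{supp}a$.*

**Proof.** Put $X_\theta:=X\cdot e_\theta$. The field $aX_\theta e_\theta\cos K\theta$ differs from $\nabla(K^{-1}raX_\theta\sin K\theta)$ by $\mathcal O(1/K)$ in $L^2$. So $\Gamma_G$ reproduces it up to $\mathcal O(1/K)$.

The remaining field $a(X-X_\theta e_\theta)\cos K\theta$ has divergence $b\cos K\theta$, with a function $b\in C_c^\infty$ that is independent of $K$. For $\phi\in C_c^\infty(G)$, integration by parts and Sobolev's inequality give

$$\Big|\int b\phi\cos K\theta\,dx\Big|=\frac1K\Big|\int\partial_\theta(b\phi)\sin K\theta\,dx\Big|\le\frac{C(a,X)}K\|\nabla\phi\|_0 .$$

Hence the projection of this field is $\mathcal O(1/K)$. It remains to note that $\cos^2K\theta$ tends weakly to $1/2$. □

**Lemma 4.7.** *For the null element of example 4.4(c) there are $\varrho_0,c>0$ such that*

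$$Q(u)\le-c\|u\|_0^2$$

*for all rotation invariant $u\in L^2(B)$ that vanish outside $D_{\varrho_0}$.*

**Proof.** By (4.4) and continuity, there are $\varrho_1,c_0>0$ such that

$$\eta\cdot M\eta\le-c_0|\eta|^2+C(\eta\cdot e_\theta)^2\qquad\text{on }D_{\varrho_1}\text{ for all }\eta\in\mathbb R^n . \tag{4.8}$$

Let $(u_i)$ be any sequence of rotation invariant functions with $\|u_i\|_0=1$ whose supports shrink to $\mathcal C$. It suffices to show that $\limsup Q(u_i)\le-c_0/n$.

We have $u_i\rightharpoonup0$ in $L^2$. The solutions $\Phi_i\in H_0^1(B)$ of $\Delta\Phi_i=u_i$ are rotation invariant. They tend to zero weakly in $H^2(B)$ and strongly in $H^1(B)$.

Choose $\chi\in C_c^\infty(D_{\varrho_1})$ with $\chi=1$ near $\mathcal C$, and put $X:=\chi\nabla y_j$. The third derivatives of $\Phi_i$ cancel in

$$\operatorname{div}(u_iX)-\Delta(X\cdot\nabla\Phi_i).$$

This expression therefore tends to zero weakly in $L^2(B)$, and hence strongly in $H^{-1}(B)$. Since $X\cdot\nabla\Phi_i\in H_0^1(B)$, it follows that

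$$\Gamma(u_i\nabla y_j)=\nabla(X\cdot\nabla\Phi_i)+o(1)=\chi\,(\nabla^2\Phi_i)\nabla y_j+o(1)\qquad\text{in }L^2 .$$

Applying (4.8) to the columns of the Hessian, we obtain

$$Q(u_i)\le-c_0\int\chi^2|\nabla^2\Phi_i|^2dx+C\int\chi^2|(\nabla^2\Phi_i)e_\theta|^2dx+o(1).$$

Rotation invariance gives $(\nabla^2\Phi_i)e_\theta=r^{-1}(\partial_r\Phi_i)e_\theta$, so the second integral tends to zero. The first is at least $1/n$ for large $i$, because $|\nabla^2\Phi_i|^2\ge u_i^2/n$. □

The last lemma is a variant of an observation in [20].

**Lemma 4.8.** *Let $r_1<1$. Let $u$ be continuous and supported in $\{|x|\le r_1\}$, with $|u|\le1$ and $S_{2\pi/K}u=u$. Then*

$$\|\Lambda_u-\Lambda_{S_tu}\|_V\le e^{-cK}$$

*for all $t$ and all $K\ge K_0$, where $c$ and $K_0$ depend only on $n$ and $r_1$.*

**Proof.** Define $[f]$ with $r_1$ in place of $r_0$. The formulae (2.5) and (2.7) require only boundedness of $u$. They give $|(\Lambda_u-\Lambda_0)(f,g)|\le C[f][g]$.

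Choose an orthonormal basis of complex spherical harmonics with $S_tY_j=e^{i\nu_jt}Y_j$ and $|\nu_j|\le\deg Y_j$. Rotating $u$ multiplies the entry $(\Lambda_u-\Lambda_0)(Y_j,\overline{Y_l})$ by $e^{i(\nu_l-\nu_j)t}$. So this entry vanishes unless $K$ divides $\nu_l-\nu_j$, and it is unchanged if $\nu_l=\nu_j$. Every other entry involves a harmonic of degree at least $K/2$. Summation with the help of (2.1) proves the claim. □

**Proof of proposition 4.2.** In the general case let $w_0$ be the null element of example 4.4(a). In the torus case take that of example 4.4(c) and assume $\varrho\le\varrho_0$. Then $J$ and $Q$ are rotation invariant.

Let $U_K:=\{u\in U:S_{2\pi/K}u=u\}$. Write $u=\bar u+u'$, where $\bar u$ is the mean of $S_tu$ over $t$. This decomposition is orthogonal in $U$, in $L^2$ and with respect to $Q$. For $u\in U_K$, the angular frequencies of $u'$ are non-zero multiples of $K$. Hence

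$$\|u'\|_0\le K^{-m}\|\partial_\theta^mu'\|_0\le CK^{-m}\|u'\|_U . \tag{4.9}$$

Choose a non-zero rotation invariant $a\in C_c^\infty(D)$ whose support avoids the axis and lies in the set where $e_\theta\cdot Me_\theta>0$. Put

$$p:=\varepsilon\,\frac{a\cos K\theta}{\|a\cos K\theta\|_U}.$$

Then $\|p\|_0\ge c\varepsilon K^{-m}$. For large $K$ and small $\varepsilon$, lemmas 4.5 and 4.6 show that

$$J_0:=J(p)\ge c\varepsilon^2K^{-2m}. \tag{4.10}$$

Let $W:=U_K$ in the torus case and $W:=\{u\in U_K:\bar u=0\}$ in the general case. Since $J$ is weakly sequentially continuous, the functional

$$\|u\|_U^2+4\varepsilon^2\big(J(u)/J_0-1\big)^2$$

has a minimizer $u$ on $W$. Comparison with $p$ gives $\|u\|_U\le\varepsilon$ and $|J(u)/J_0-1|\le1/2$. Set

$$\tau:=\frac{4\varepsilon^2}{J_0}\Big(1-\frac{J(u)}{J_0}\Big),\qquad w:=\tau w_0,\qquad\xi:=F'(u)^*w .$$

By (4.10), $|\tau|\le CK^{2m}$. The Euler–Lagrange equation says that $u$ is the orthogonal projection of $\xi$ onto $W$. Since $J$ is rotation invariant and the $S_t$ are isometries of $U$, we have $\xi\in U_K$.

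In the torus case it follows that $u=\xi$, and we put $u^*:=0$.

In the general case we have $u=\xi-\bar\xi$, and we put $u^*:=-\bar\xi$. Here $Q(u,\bar\xi)=0$, because $\bar u=0$. Thus lemma 4.5 and (4.9) yield

$$\|\bar\xi\|_U^2=\tau J'(u)\bar\xi\le CK^{2m}\|u\|_0^2\,\|\bar\xi\|_U\le C\varepsilon^2\|\bar\xi\|_U .$$

So $\|u^*\|_U\le\varepsilon$ if $\varepsilon_0$ is small.

In both cases $u^*$ and $w$ are rotation invariant. Hence

$$S_tu-u^*=F'(S_tu)^*w\qquad\text{for all }t .$$

It remains to show that $u$ is far from rotation invariant. By lemma 4.5,

$$\frac{J_0}2\le J(u)\le Q(\bar u)+Q(u')+C\varepsilon\big(\|\bar u\|_0^2+\|u'\|_0^2\big).$$

The terms containing $\bar u$ vanish in the general case. In the torus case their sum is non-positive for small $\varepsilon$, by lemma 4.7. Therefore $J_0\le C\|u'\|_0^2$, and (4.9) and (4.10) give $\|u'\|_U\ge c\varepsilon$.

Since $u'$ is the mean of $u-S_tu$, there is a $t$ with $\|u-S_tu\|_U\ge c\varepsilon$. Put $u_1:=u$ and $u_2:=S_tu$. For small $\varepsilon_0$ we have $|u|\le1$, and lemma 4.8 completes the proof. □

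**Proof of theorem 4.1.** Elements of $\mathcal M_\varphi(u^*)$ satisfy $\|u-u^*\|_U\le\varphi(0)\le1$. The upper bound therefore follows from theorem 3.2 with $E=2$.

For the lower bound, let $c$ and $C$ be the constants of proposition 4.2, and put

$$K:=\lceil L/c\rceil,\qquad R_K:=CK^{2m},\qquad\varepsilon:=\min\{\varepsilon_0,1/2\}\,\varphi(R_K).$$

The distance functions of $u_1$ and $u_2$ vanish for $R\ge R_K$. For $R<R_K$ they are at most $2\varepsilon\le\varphi(R)$. So both elements belong to $\mathcal M_\varphi(u^*)$. By (4.3), the datum $F(u_1)$ is admissible for both at noise level $\delta$. Every method thus has error at least $c\varepsilon/2$ for one of them. □

**Corollary 4.9.** *In either situation of theorem 4.1, the worst case error is $\mathcal O(\delta^\kappa)$ for some $\kappa>0$ if and only if*

$$\varphi(R)=\mathcal O\big(\exp(-bR^{1/(2m)})\big)\qquad\text{as }R\to\infty$$

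*for some $b>0$.*

This is immediate from (4.1). In the next two examples $D$ is rotation invariant, and $\mathcal E_\psi(\delta)$ denotes $\sup_{\|u^*\|_U\le1}\operatorname{err}(\delta,\mathcal S_\psi(u^*))$. For a thin torus it may also be read as $\operatorname{err}(\delta,\mathcal S_\psi(0))$. The constants may now depend on $\psi$.

By lemma 2.5(b) with $t=\varepsilon K^{-2m}$, the elements $u_1,u_2$ of proposition 4.2 belong to $\mathcal S_\psi(u^*)$ whenever $\varepsilon\le\min\{\varepsilon_0,1/2\}$ and

$$C\varepsilon\le\psi(\varepsilon K^{-2m}). \tag{4.11}$$

**Example 4.10** (logarithmic source conditions)**.** Let $\nu,b>0$. Let $\psi(t)=b(\log(1/t))^{-\nu}$ for $0<t\le e^{-\nu}$, continued by a constant. Lemma 2.5(a) with $t=1/R$ gives $d(R)\le b(\log R)^{-\nu}$ for large $R$, and theorem 3.2 applies. On the other hand, (4.11) holds for $\varepsilon=c(\log K)^{-\nu}$ and large $K$. With $K\asymp L$ we obtain

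$$\mathcal E_\psi(\delta)\asymp\big(\log\log(1/\delta)\big)^{-\nu}.$$

**Example 4.11** (Hölder source conditions)**.** Let $\psi(t)=bt^\mu$ with $0<\mu<1$ and $b>0$. Lemma 2.5(a) gives $d(R)\le CR^{-\mu/(1-\mu)}$. Condition (4.11) holds for $\varepsilon=cK^{-2m\mu/(1-\mu)}$. Hence, however small $b$ is,

$$\mathcal E_\psi(\delta)\asymp\big(\log(1/\delta)\big)^{-\frac{2m\mu}{1-\mu}}. \tag{4.12}$$

**Remark 4.12.** Under the benchmark condition with $\|w\|_V\le R$, theorem 3.2 gives the error bound $3(1+R)\sqrt\delta$ without a smallness condition. For large $R$ this bound applies once $\delta\le\exp(-CR^{1/(2m)})$. Such a delay is unavoidable in the situations of theorem 4.1. Proposition 4.2 with $\varepsilon=\varepsilon_0$ shows that the worst case error of every method exceeds a fixed positive constant as long as $\delta\ge\exp(-cR^{1/(2m)})$.

## 5. Slow convergence at a fixed solution

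The conductivities of proposition 4.2 depend on the noise level. We now show that the exponent in (4.12) is also optimal for Tikhonov regularization at a single solution. No symmetry of $D$ is needed.

**Theorem 5.1.** *Let $0<\mu<1$ and $\kappa>2m\mu/(1-\mu)$. There exist $u^\dagger,u^*,z\in U$ of arbitrarily small norm with*

$$u^\dagger-u^*=\big(F'(u^\dagger)^*F'(u^\dagger)\big)^{\mu/2}z ,$$

*together with noise levels $\delta_j\to0$ and data $v^{\delta_j}$ satisfying (1.2), such that*

$$\|u_\alpha^{\delta_j}-u^\dagger\|_U\ge\big(\log(1/\delta_j)\big)^{-\kappa}$$

*for all $j$, all $\alpha>0$ and all minimizers of (1.3).*

**Proof.** Put $\kappa_0:=2m\mu/(1-\mu)$ and fix $\kappa_1\in(\kappa_0,\kappa)$. Choose $\beta\in(0,1)$ so small that

$$\gamma:=(2m+3)\beta<\min\{(1-\mu)(\kappa_1-\kappa_0),\ \kappa-\kappa_1\}. \tag{5.1}$$

In particular, $2\beta<\gamma<\kappa_1$. We select integers $K_1<K_2<\cdots$ and put

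$$\varepsilon_j:=K_j^{-\kappa_1},\qquad\rho_j:=K_j^{-\beta},\qquad\Theta_j:=K_j^\gamma .$$

All requirements below are met by taking each $K_j$ sufficiently large in terms of $j$ and $K_1,\dots,K_{j-1}$. Constants $C_j$ may depend on these quantities, but not on $K_j$. The symbol $o(1)$ refers to $K_j\to\infty$.

*Step 1: the solution.* Take a ball in $D$ with centre $x^{(0)}$ and radius $\ell$. Let $B_j$ be the ball with centre $x^{(j)}:=x^{(0)}+2^{-j}\ell e_1$ and radius $\rho_j$. We require $\rho_j\le2^{-j-3}\ell$, so that these balls lie in $D$ and have disjoint closures.

Fix a non-zero rotation invariant $a\in C_c^\infty(\{|x|<1/2\})$ that vanishes near the axis. Let $p_j$ be the positive multiple of

$$x\mapsto(a\cos K_j\theta)\big((x-x^{(j)})/\rho_j\big)$$

with $\|p_j\|_U=\varepsilon_j$, and put $\sigma_j:=\|p_j\|_0$. Integrating by parts $m$ times in the angle about $x^{(j)}$ gives

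$$\Big|\int p_j\phi\,dx\Big|\le CK_j^{-m}\sigma_j\|\phi\|_{H^m(B_j)} . \tag{5.2}$$

Direct differentiation, and (5.2) with $\phi=p_j$, show that

$$c\,\varepsilon_jK_j^{-m(1+\beta)}\le\sigma_j\le C\varepsilon_jK_j^{-m}. \tag{5.3}$$

We require $\sum_j\varepsilon_j\le1$ and $\sum_{i>j}\varepsilon_i\le K_j^{-m}\sigma_j$ for all $j$. Set $u^\dagger:=\sum_jp_j$ and $A:=F'(u^\dagger)$.

The function $-p_j$ arises from $p_j$ by a rotation about $x^{(j)}$. By (2.7), the number $(F(u^\dagger-2p_j)-F(u^\dagger))(f,g)$ equals the difference of the two Dirichlet-to-Neumann forms of $B_j$, evaluated at the traces of $y_f^{u^\dagger-2p_j}$ and $y_g^{u^\dagger}$. These forms vanish on constants. We rescale $B_j$ to $B$ and apply lemma 4.8 with the trace and Poincaré inequalities. This bounds the number by the scale invariant expression

$$Ce^{-cK_j}\|\nabla y_f^{u^\dagger-2p_j}\|_{L^2(B_j)}\|\nabla y_g^{u^\dagger}\|_{L^2(B_j)}\le Ce^{-cK_j}[f][g].$$

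Thus, with $c_0>0$ independent of $j$,

$$\|F(u^\dagger-2p_j)-F(u^\dagger)\|_V\le\delta_j:=e^{-c_0K_j}. \tag{5.4}$$

*Step 2: null elements that are small on the earlier balls.* Let $\zeta:=e_1+\mathrm ie_3$, where $\mathrm i$ denotes the imaginary unit. Put $s_i:=\zeta\cdot x^{(i)}$ and $b:=\kappa_1+3m$, and define

$$P_j(s):=\prod_{1\le i<j}\Big(\frac{s-s_i}{s_j-s_i}\Big)^{N_{ij}},\qquad N_{ij}:=\Big\lceil\frac{b\log K_j}{\beta\log K_i}\Big\rceil .$$

For $|s|\le1$, the $i$th quotient has modulus at most $H_i:=2^{i+2}/\ell$. For $s=\zeta\cdot x$ with $x\in B_i$, its modulus is at most $H_i\rho_i$. We require

$$\sum_i\frac{\log H_i}{\log K_i}\le\frac{\beta^2}{2b}.$$

Then $\prod_{i<j}H_i^{N_{ij}}\le K_j^\beta$, while $\rho_i^{N_{ij}}\le K_j^{-b}$. Consequently,

$$|P_j(s)|\le K_j^\beta\quad(|s|\le1),\qquad|P_j(\zeta\cdot x)|\le K_j^{\beta-b}\quad(x\in B_i,\ i<j). \tag{5.5}$$

Since $\rho_j\log K_j=o(1)$, we also have $P_j(\zeta\cdot x)=1+o(1)$ uniformly on $B_j$.

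Let $w_j$ be the null element of example 4.4(b) for $P_j$, with associated $J_j$, $Q_j$ and $\Sigma_j$. By (5.5), $\Sigma_j\le CK_j^{2\beta}$. We claim that

$$|\langle A^*w_j,\phi\rangle_U-J_j'(p_j)\phi|\le C_jK_j^{2\beta-m}\sigma_j\|\phi\|_0\qquad\text{for all }\phi\in U . \tag{5.6}$$

By (2.3), removing the $p_i$ with $i>j$ from $u^\dagger$ causes an error of at most this size.

To remove those with $i<j$, let $y$ be either of the two harmonic polynomials of $w_j$, and let $f$ be its trace. Then $[f]\le CK_j^\beta$. By (2.8) it suffices to show that

$$|\nabla y_f^{p_j}|\le C_jK_j^{\beta-m}\sigma_j\qquad\text{on }B_i,\quad i<j .$$

The field $\nabla y$ satisfies this bound by (5.3) and (5.5). The difference $Z=\nabla(y_f^{p_j}-y)$ is given by (4.5). On $B_i\times B_j$, the kernel of $\Gamma$ consists of mixed second derivatives of the Green function of $B$. Its derivatives up to order $m$ are bounded there by $C_j$. Hence the term $p_j\nabla y$ contributes at most $C_jK_j^{\beta-m}\sigma_j$ to $Z$ on $B_i$, by (5.2). The rest contributes at most $C_jK_j^\beta\sigma_j^2$, by (4.6). Since $\sigma_j\le CK_j^{-m}$, the claim (5.6) follows.

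By (5.2) and (4.7), $|Q_j(p_j,\phi)|\le C\Sigma_jK_j^{-m}\sigma_j\|\phi\|_U$. So lemma 4.5 and (5.6) give

$$\|A^*w_j\|_U\le C_jK_j^{2\beta-m}\sigma_j . \tag{5.7}$$

On $B_j$, the gradients of the two polynomials are $e_1+o(1)$ and $e_3+o(1)$. We have $(e_1\cdot e_\theta)^2=\sin^2\theta$ and $e_3\cdot e_\theta=0$. After rescaling, lemma 4.6 therefore yields $2Q_j(p_j)=(1+o(1))\sigma_j^2$. Since $\Sigma_j\varepsilon_j=o(1)$, lemma 4.5 and (5.6) imply

$$\langle A^*w_j,p_j\rangle_U\ge\sigma_j^2/2 . \tag{5.8}$$

*Step 3: the source condition.* Put

$$\tau_j:=6\varepsilon_j^2/\sigma_j^2,\qquad\xi_j:=\tau_jA^*w_j,\qquad R_j:=\tau_j\|w_j\|_V .$$

The number $R_j$ depends only on $K_1,\dots,K_j$. From (5.3), (5.7) and (5.8) we obtain

$$R_j\le\Theta_jK_j^{2m},\qquad\|\xi_j\|_U\le\tfrac12\Theta_j\varepsilon_j,\qquad\langle\xi_j,p_j\rangle_U\ge3\varepsilon_j^2 .$$

Lemma 2.5(b) with $t=\varepsilon_jK_j^{-2m}$ gives $\xi_j=|A|^\mu z_j$, where

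$$\|z_j\|_U\le2K_j^{\gamma-(1-\mu)(\kappa_1-\kappa_0)}.$$

The exponent is negative by (5.1). Define $\xi:=\sum_j\xi_j$, $z:=\sum_jz_j$ and $u^*:=u^\dagger-\xi$. The source condition holds, and the norms of $u^\dagger$, $u^*$ and $z$ can be made as small as we wish.

We require $\sum_{i>j}\Theta_i\varepsilon_i\le\varepsilon_j$, so that $\|\sum_{i>j}\xi_i\|_U\le\varepsilon_j/2$. By (2.4) and (5.4), $\|Ap_j\|_V\le\delta_j+C\sigma_j^2$. Hence $\sum_{i<j}|\langle\xi_i,p_j\rangle_U|=o(1)\,\varepsilon_j^2$, and

$$\langle\xi,p_j\rangle_U\ge2\varepsilon_j^2 . \tag{5.9}$$

Next we apply (2.4) to the terms $\xi_i$ with $i<j$ and the Cauchy–Schwarz inequality to the others. For $\|h\|_U\le1$ this gives

$$|\langle\xi,h\rangle_U|\le\Theta_j\big(\|F(u^\dagger+h)-F(u^\dagger)\|_V+\|h\|_U^2+\varepsilon_j\|h\|_U\big). \tag{5.10}$$

*Step 4: the minimizers.* We drop the index $j$ and take the datum $v^\delta:=F(u^\dagger-2p)$, which is admissible by (5.4). Let $u=u^\dagger+h$ minimize $T_\alpha$ for some $\alpha>0$, and put $\omega:=\|F(u)-v^\delta\|_V$. Suppose that

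$$\|h\|_U\le\frac{\varepsilon}{2\Theta}.$$

We may assume $2\Theta\delta\le\varepsilon^2$. The inequality $T_\alpha(u)\le T_\alpha(u^\dagger-2p)$, together with (5.9) and (5.10), gives

$$\frac{\omega^2}\alpha+4\varepsilon^2\le2|\langle\xi,h\rangle_U|\le2\Theta\omega+3\varepsilon^2 .$$

It follows that

$$\omega\ge\frac{\varepsilon^2}{2\Theta},\qquad\frac\omega\alpha\le2\Theta,\qquad\frac1\alpha\le\frac{4\Theta^2}{\varepsilon^2}. \tag{5.11}$$

Now we compare $u$ with $u-2p$. By (5.9),

$$\|\xi+h-2p\|_U^2-\|\xi+h\|_U^2=4\varepsilon^2-4\langle\xi+h,p\rangle_U\le-2\varepsilon^2 .$$

Put $\eta:=\|F(u-2p)-F(u)\|_V$. Integrating (2.3) along the segment in the direction $-2p$ and using (5.4), we find $\eta\le\delta+C\sigma\|h\|_U$. By (5.3), for large $K$,

$$\lambda:=\frac{\Theta\eta}{\varepsilon^2}\le\frac{\Theta\delta}{\varepsilon^2}+CK^{-m}\le\frac14 .$$

The inequality $T_\alpha(u)\le T_\alpha(u-2p)$ and (5.11) now imply

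$$2\le\frac{2\omega\eta+\eta^2}{\alpha\varepsilon^2}\le4\lambda+4\lambda^2\le\frac54 ,$$

which is a contradiction. Therefore

$$\|h\|_U>\tfrac12K^{-\kappa_1-\gamma}\ge(c_0K)^{-\kappa}=\big(\log(1/\delta)\big)^{-\kappa},$$

where the second inequality holds for large $K$ by (5.1). □

## 6. Conclusions

For Calderón's problem under assumption 2.1, the method of approximate source conditions succeeds without an assumed degree of nonlinearity with $c_1>0$. The radius may tend to infinity, and one parameter choice serves for all distance functions. The limitation found in [9] nevertheless reflects a property of the problem. In the situations of theorem 4.1, no method can exploit radii of larger order than $\log^{2m}(1/\delta)$.

Theorem 5.1 shows that the conclusion of the usual low order theory is itself false for this operator. Any nonlinearity condition that would give Tikhonov regularization a Hölder rate under a source condition with $\mu<1$ must fail at conductivities arbitrarily close to 1.

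Our bounds describe what the distance function alone guarantees. They do not exclude better rates under other information, such as the additional Sobolev smoothness used in [13, 24]. The elements in example 4.10 oscillate with frequency at least $K$ and have size about $(\log K)^{-\nu}$ in $H^m$. So the logarithmic source sets considered there are not uniformly bounded in any Sobolev space of order greater than $m$.

Two questions remain open. First, for a rotation invariant set such as a ball, the reference element in our lower bound for all methods depends on $\delta$. We have removed this dependence only for thin tori, and for sets without symmetry our lower bound concerns Tikhonov regularization only. Second, the proofs do not cover $n=2$ or penalties of order $m\le n/2+2$. Both the special solutions in lemma 3.1 and the null elements chosen in sections 4 and 5 use a third space direction.
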